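# Non-monotone k-Submodular Maximization Under Individual Knapsack Constraints with Small Costs: Equal Budgets Are Strictly Easier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In k-submodular maximization under individual knapsack constraints (kSMIK), each of $k$ labels has its own budget. We ask whether the budgets can be assumed equal without loss of generality. For non-monotone objectives they cannot. If the budgets are equal and every cost is at most an $O(\epsilon^2/\log(k/\epsilon))$ fraction of a budget, a randomized offline polynomial-time algorithm achieves ratio $1/2-\epsilon$ for every $k\ge2$. This is optimal for $k=2$ and as $k\to\infty$. For $k=2$ and any fixed rational budget ratio other than one, exponentially many queries are needed to approach $1/2$, even with unit costs and large budgets. The same holds for every fixed $k$ when the budgets are sufficiently unequal.

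*Keywords:* Approximation algorithms; k-submodular maximization; individual knapsack constraints; query complexity.

## 1. Introduction

A k-submodular function models diminishing returns when every selected element also receives a label, such as a topic, a product or a sensor type. For a ground set $V$ of size $n$, a *k-set* is a tuple $\mathbf s=(S_1,\dots,S_k)$ of disjoint subsets of $V$. A function $f$ on k-sets is *k-submodular* if

$$f(\mathbf s)+f(\mathbf t)\ge f(\mathbf s\sqcap\mathbf t)+f(\mathbf s\sqcup\mathbf t),$$

where $\mathbf s\sqcap\mathbf t$ has parts $S_i\cap T_i$ and $\mathbf s\sqcup\mathbf t$ has parts $(S_i\cup T_i)\setminus\bigcup_{j\ne i}(S_j\cup T_j)$.

Tran, Pham and Ha (2025) study the problem kSMIK. Given costs $c(e)>0$ and budgets $B_1,\dots,B_k>0$, it asks to maximize $f(\mathbf s)$ subject to $c(S_i)\le B_i$ for all $i$. They treat both monotone and non-monotone objectives. In their experiments, which use monotone objectives, they take equal budgets and describe this as no loss of generality.

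We ask whether that is true of the problem itself: **are equal budgets as hard as arbitrary ones?**

There is a reason for doubt. If one label harms an element, every other label helps it at least as much, so an algorithm can hedge by sometimes changing labels. Hedging uses the budgets of the other labels. Since the cost of an element does not depend on its label, equal budgets might let these transfers cancel.

### 1.1. Our contribution

Let $B=\sum_iB_i$ and $B_{\max}=\max_iB_i$. Define the *imbalance*

$$\chi=\frac{B_{\max}}{B-B_{\max}}-\frac1{k-1}.$$

It is nonnegative, and it is zero exactly when the budgets are equal. Call the costs *$\epsilon$-small* if $c(e)\le \epsilon^2B_i/(2\ln(k/\epsilon))$ for all $e$ and $i$.

- **Algorithm.** For every $k\ge2$ and $\epsilon$-small costs, we obtain expected ratio $2/(4+\chi)-4\epsilon$ in polynomial time (Theorem 2). For equal budgets this is $1/2-4\epsilon$. The algorithm is offline, and $k$ may be part of the input.
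- **Hardness.** For $k=2$, unit costs and $B_1/B_2=\rho$ with $\rho>1$ rational, subexponentially many queries give at most $1/2-\Omega(\min\{1,(\rho-1)^2\})$. For every fixed $k$, sufficiently unequal budgets rule out $0.499$ (Theorem 3).
- **Consequences.** For fixed $k$ and equal budgets, we get $1/2-\epsilon$ with unit costs and $1/3-\epsilon$ with arbitrary costs. The method also gives $1/2-\epsilon$ when the budgets are replaced by a matroid constraint on the support.

Thus, for two labels and unit costs, the ratio $1/2$ can be approached at budget ratio one and at no other rational ratio.

### 1.2. Organization

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related Work

**Individual budgets.** Ohsaka and Yoshida (2015) obtained $1/3$ for monotone objectives and unit costs. For non-monotone objectives and unit costs, Xiao *et al.* (2023) obtained $1/(4+B_{\max})$. Spaeh *et al.* (2023) obtained $1/8$ in one pass, rising to about $0.1589$ for large budgets, and also studied small costs. These are the best non-monotone guarantees under individual budgets that we know of, even offline. Tran *et al.* (2025) state the ratio $(1-\epsilon)/(2k+3)$ for general costs in two passes.

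**Constraints on the support.** Without constraints, Iwata *et al.* (2016) obtained $1/2$ and showed that beating $(k+1)/(2k)$ takes exponentially many queries. Chen (2026) sharpened this bound to $k/(2k-1)$. For non-monotone objectives, the ratios $1/2$ for one knapsack (Chen *et al.*, 2026a), $1/2-\epsilon$ for a fixed number of knapsacks (Chen *et al.*, 2026b) and $0.48$ for a matroid (Wang *et al.*, 2026) are known. These three results constrain only the support, so changing a label is free. Aggarwal (2026) relates the ratio to the geometry of the constraint.

**Techniques.** We use several known ideas.

- Comparing with a hybrid of the current and optimal solutions goes back, for k-submodular functions, to Ward and Živný (2016) and Iwata *et al.* (2016). Its continuous form is due to Wang and Zhou (2021).
- Spaeh *et al.* (2023) charge negative marginals to the cheapest other label.
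- Passing from a linear surrogate to online gradient ascent is the approach of Pedramfar and Aggarwal (2024).
- Our rounding follows Kulik *et al.* (2013).
- Our lower bound combines gadgets of Feige *et al.* (2011) and Oveis Gharan and Vondrák (2011).

The main new ingredient is a relabeling rule that never looks at $f$, keeps half of the value, and fits equal budgets.

## 3. Preliminaries

**Notations.** Let $[k]=\{1,\dots,k\}$, $\kappa=k-1\ge1$ and $t_+=\max(t,0)$. We write $|x|$ for the sum of the coordinates of a vector $x$. The unit vectors of $\mathbb R^k$ are $1_1,\dots,1_k$, and $1_0=0$. The label of $e$ in $\mathbf s$ is $\mathbf s(e)$, which is $0$ if $e$ is unused. We identify $\mathbf s$ with the vector $(1_{\mathbf s(e)})_{e\in V}$. The optimal value is $\mathsf{opt}$.

**The objective function.** We assume that $f\ge0$, that $f(\mathbf 0)=0$, and that $f$ is given by a value oracle. Let $\Delta_{(e,i)}f(\mathbf s)$ be the gain from giving the unused element $e$ the label $i$. Ward and Živný (2016) showed that k-submodularity is equivalent to two conditions:

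- gains do not increase when $\mathbf s$ is extended;
- $\Delta_{(e,i)}f(\mathbf s)+\Delta_{(e,j)}f(\mathbf s)\ge0$ for $i\ne j$.

Hence all gains lie in $[-M,M]$, where $M$ is the largest value of a single labeled element. Also, $f$ is subadditive on k-sets with disjoint supports.

Call $a\in\mathbb R^k$ *admissible* if $a_i+a_j\ge0$ for all $i\ne j$. If such a vector has a negative coordinate $-t$, then all its other coordinates are at least $t$. Therefore

$$\langle a,b\rangle\ge0\quad\text{if $a$ is admissible, } b\ge0\text{ and }\max_lb_l\le|b|/2.\tag{1}$$

**The multilinear extension.** Let $x=(x_e)_{e\in V}$ with $x_e\in\mathbb R_+^k$ and $|x_e|\le1$. The random k-set $R(x)$ gives each $e$ independently the label $i$ with probability $x_{e,i}$. Put $F(x)=\mathbb Ef(R(x))$.

The derivative $\partial_{e,i}F(x)$ is the expected gain of $(e,i)$ after $e$ is removed from $R(x)$. So each block $\nabla_eF(x)$ is admissible. If $x\le x'$, we can couple the samples so that $R(x')$ extends $R(x)$. This gives

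$$\nabla F(x')\le\nabla F(x),\qquad F(x')-F(x)\le\langle\nabla F(x),x'-x\rangle.\tag{2}$$

## 4. Proposed Algorithms

We first describe Relabel, which turns a fractional guess of the optimal solution into a fractional solution. The main algorithm then learns a good guess. Fix $\epsilon\in(0,1/2)$, let $\vartheta=(1-\epsilon)/(1+\chi/4)$, and let the set of guesses be

$$\mathcal P=\Big\{q\ge0:\ |q_e|\le\vartheta\ \text{ for all }e,\quad \sum_ec(e)q_{e,l}\le\vartheta B_l\ \text{ for all }l\Big\}.$$

### 4.1. The algorithm with a given guess (Relabel)

We begin with a single element and omit the index $e$. Let $q\in\mathbb R_+^k$ have $Q=|q|<1$, and put $q_0=1-Q$. For $\beta\in[0,1]$ define

$$\gamma=2-\beta,\qquad \lambda=\frac{2(1-Q)}{2-Q(\beta+\beta^2)},\qquad \mu=\lambda+\beta\lambda',\qquad \omega=\frac{1+2\beta}{2+Q\beta^2}.$$

Then $\lambda(0)=1-Q$, $\lambda(1)=1$, and $\mu=\lambda\,(2+Q\beta^2)/(2-Q(\beta+\beta^2))$. It follows that

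$$0<\mu\le\frac3{2(1-Q)},\qquad\lambda'=Q\omega\mu,\qquad\int_0^1\mu\,d\beta=\int_0^1\omega\mu\,d\beta=1.\tag{3}$$

The rule depends on an ordered pair $(r,r')$ of distinct labels. One should think of them as the two labels with the most room. We use the following notation.

- $i$ is a label with the largest $q_i$, with ties broken in favor of $r$.
- $u=q_i$ and $D=(u-Q/2)_+$.
- $j=r'$ if $i=r$, and $j=r$ otherwise.
- $\theta=\big(Q/(2\kappa)-D-q_r/2\big)_+$ if $k\ge3$ and $i\ne r$, and $\theta=0$ otherwise.
- $\eta=\beta\theta/\gamma$.
- $T=\{l\in[k]\setminus\{r\}:(1-\theta)q_l\ge\theta\}$, and $q_T$ is $q$ with the coordinates outside $T$ set to zero.

For $l\in\{0,\dots,k\}$, with $[\,\cdot\,]$ denoting an indicator, set

$$z^l=D[l=i]\,1_i-D[l\ne i]\,1_j+\eta[l\in T]\,1_l-\frac{\beta\theta}2\,1_r .$$

Define $w=w(\beta)$ by

$$\gamma w=q-\beta\sum_{l=0}^kq_lz^l=q-\beta Du\,1_i+\beta D(1-u)\,1_j-\beta\eta\,q_T+\frac{\beta^2\theta}2\,1_r.\tag{4}$$

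The element receives the label probabilities $\int_0^1w\mu\,d\beta$. The terms with $D$ hedge against a majority label. The terms with $\theta$ and $\eta$ move mass to $r$, which makes room for hedges away from $r$.

> **Algorithm 1. Relabel.**
>
> **Input:** $q\in\mathcal P$.
>
> 1. For every pair $(r,r')$ and element $e$, construct $w_e$ and $z_e^0,\dots,z_e^k$ from $q_e$. Let $x_e^{r,r'}=\int_0^1w_e\mu_e\,d\beta$.
> 2. By linear programming, find a distribution $\pi$ on pairs such that $\mathbb E_\pi\sum_ec(e)x^{r,r'}_{e,l}\le(1-\epsilon)B_l$ for all $l$.
> 3. Replace $w_e$ and $z_e^l$ by their averages under $\pi$.
> 4. **Return** these averages and the path $x_e(\beta)=\int_\beta^1w_e(t)\mu_e(t)\,dt$.

We first record some estimates. Put $\Lambda=\gamma-\beta Q$ and $\sigma=\gamma\omega-1$. Then

$$\sigma=\frac{\beta(3-2\beta-\beta Q)}{2+Q\beta^2}\ge\frac{\beta\Lambda}3,\qquad \Lambda\ge\gamma-Q\ge1-Q.\tag{5}$$

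When $\theta>0$, we also have

$$\theta+D+q_r/2=\frac Q{2\kappa}\le\frac Q4,\qquad i\in T,\qquad |q_T|\ge Q/2.\tag{6}$$

Indeed, $\kappa\ge2$ in this case, so $\theta/(1-\theta)\le Q/(2\kappa-1)\le Q/k\le u$, which gives $i\in T$. At most $\kappa-1$ labels then lie outside $T\cup\{r\}$. Their total mass is at most $(\kappa-1)\theta/(1-\theta)\le\kappa\theta\le Q/2-q_r$, which gives $|q_T|\ge Q/2$.

**Lemma 1.** *For every pair $(r,r')$ and every $\beta$:*

*(a) $w\ge0$ and $|w|\le Q\omega$.*

*(b) Let $a$ be admissible and $a\le y$. If $l=0$, or if $l\in[k]$ and $a_l=y_l$, then $\langle a,w\rangle\ge\langle y,z^l\rangle$.*

**Proof.** (a) Nonnegativity follows from (4), since $D\le1/2$ and $\eta\le1/4$. Summing the coordinates in (4), we must show that

$$\beta D(1-2u)+\beta\big(\beta\theta/2-\eta|q_T|\big)\le Q\sigma.\tag{7}$$

Suppose $\theta>0$. By (5) and (6), we have $D(1-2u)\le D(1-Q)\le D\Lambda$ and

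$$\beta\theta/2-\eta|q_T|\le\beta\theta(\gamma-Q)/(2\gamma)\le\theta\Lambda.$$

So the left side of (7) is at most $\beta\Lambda Q/4\le Q\sigma$.

Suppose $\theta=0$. We may assume $D>0$, so that $1-2u=1-Q-2D$. Since $\sigma\ge\beta(1-Q)/(2+Q)$, it suffices to show that

$$Q(1-Q)-(2+Q)D(1-Q-2D)=(1-Q)(Q-2D-QD)+2(2+Q)D^2$$

is nonnegative. If $D\le Q/4$, both terms on the right are nonnegative. If $D>Q/4$, use $Q\ge2D$ and $4D^2\ge QD$.

(b) Let $b=w-D1_i+(\beta\theta/2)1_r$. We claim that

$$b\ge0,\qquad b_t\ge\eta\ \ (t\in T),\qquad b_t\le(|b|-\eta)/2\ \ (t\in[k]).\tag{8}$$

Given (8), inequality (1) applies to $b-\eta[l\in T]1_l$. Hence

$$\langle a,w\rangle\ge Da_i+\eta[l\in T]\,y_l-(\beta\theta/2)y_r.$$

Now $a_i=y_i$ if $l=i$, and $a_i\ge-a_j\ge-y_j$ in every case. This gives (b).

It remains to prove (8). From (4),

$$\frac{\gamma(|b|-\eta)}2=\frac{Q-\beta\eta|q_T|}2-D+\beta D(1-u)\ \ge\ H:=\frac{Q(1-\beta\eta)}2-D+\beta D(1-u).$$

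Also $\gamma b_i=u(1-\beta\eta)-2D+\beta D(1-u)$, which is at most $H$ because $u\le Q/2+D$. For $t\ne i$ we have $b_t\ge0$ and $q_t\le\min(u,Q-u)\le Q/2-D$.

If $\theta=0$, then $\gamma b_i\ge u-2D\ge0$, and $\gamma b_t\le q_t+\beta D(1-u)\le H$ for $t\ne i$. This proves (8).

If $\theta>0$, then $\eta\le\theta$, and (6) gives $H\ge3\theta/2+q_r+\beta D(1-u)$. We check the remaining upper bounds.

- For $t=r$, we have $\gamma b_r=q_r+\beta D(1-u)+\beta\theta\le H$.
- For $t\notin T\cup\{r\}$, we have $\gamma b_t=q_t\le4\theta/3\le H$.
- For $t\in T\setminus\{i\}$, we have $\gamma b_t=q_t(1-\beta\eta)\le(Q/2-D)(1-\beta\eta)\le H$, because $\eta\le1/2-D\le1-u$.

For the lower bounds, let $t\in T$. If $t\neq i$ or $D=0$, then $\gamma b_t\ge q_t(1-\theta)\ge\theta$. Otherwise $\gamma b_i\ge u-\theta-2D=Q/2-D-\theta\ge\theta$. Since $\theta\ge\gamma\eta$, this proves (8). ∎

**Lemma 2.** *Let $x=\int_0^1w\mu\,d\beta$ and $N=Q-q_r$. Then $|x|\le Q$, $x_l\le q_l$ for $l\notin\{r,r'\}$, and*

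$$\sum_{l\ne r}x_l\le N+\frac14\Big(q_r-\frac N\kappa\Big).\tag{9}$$

**Proof.** The first two claims follow from Lemma 1(a), (3) and (4).

When $\theta=0$ and $D>0$, equation (4) gives $2w_i-|w|=D$ for all $\beta$. Integrating and using $|x|\le Q$, we obtain

$$x_i\le(Q+D)/2=u-D/2,\qquad |x|-x_i\le(Q-D)/2.\tag{10}$$

*Case 1: $i=r$.* If $D=0$, then $x\le q$ and $q_r\ge N/\kappa$, so (9) holds. If $D>0$, then $D=(q_r-N)/2$. By (10), the left side of (9) is at most $N+(q_r-N)/4$.

*Case 2: $i\ne r$ and $\theta=0$.* Here $x_l\le q_l$ for all $l\ne r$. Together with (10), this bounds the left side of (9) by $N-D/2$. For $k=2$ we have $D=(N-q_r)/2$. For $k\ge3$, the equality $\theta=0$ means that $D\ge Q/(2\kappa)-q_r/2$. Both imply (9).

*Case 3: $\theta>0$.* Put $\Gamma=(\theta+D)/2=Q/(4\kappa)-q_r/4$, and note that $\Gamma\le N/8$. We have $Du\ge DQ/2$. By (4)–(6),

$$\gamma\sum_{l\ne r}w_l=N-\beta Du-\beta\eta|q_T|\le N-\frac{\beta^2Q\Gamma}\gamma=N-\beta\Gamma+\frac{\beta\Gamma\Lambda}\gamma\le N-\beta\Gamma+3\Gamma\sigma.$$

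Since $3\Gamma\le N-2\Gamma$, the right side is at most

$$N-\beta\Gamma+(N-2\Gamma)\sigma=\gamma\big((N-2\Gamma)\omega+\Gamma\big).$$

Divide by $\gamma$ and integrate against $\mu$. By (3), $\sum_{l\ne r}x_l\le N-\Gamma$, which implies (9). ∎

For $k=2$, the rule gives $x_1\le(3q_1+q_2)/4$ and $x_2\le(q_1+3q_2)/4$, so equal budgets are visibly respected. The next lemma handles all $k$.

**Lemma 3.** *The distribution in Line 2 of Algorithm 1 exists.*

**Proof.** By the minimax theorem, it suffices to find, for every price vector $P\in\mathbb R_+^k$, a pair with

$$\sum_ec(e)\langle P,x_e^{r,r'}\rangle\le(1-\epsilon)\sum_lP_lB_l.$$

Let $r$ and $r'$ have the smallest and second smallest prices, and put $d=P_{r'}-P_r$. For one element, Lemma 2 gives

$$\langle P,x\rangle=P_r|x|+d\sum_{l\ne r}x_l+\sum_{l\ne r,r'}(P_l-P_{r'})x_l\le\langle P,q\rangle+\frac d4\Big(q_r-\frac1\kappa\sum_{l\ne r}q_l\Big).$$

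On the right, every $q_l$ has a nonnegative coefficient. Multiplying by $c(e)$ and summing over $e$ therefore gives at most

$$\vartheta\Big[\sum_lP_lB_l+\frac d4\Big(B_r-\frac{B-B_r}\kappa\Big)\Big]\le\vartheta\Big[\sum_lP_lB_l+\frac\chi4\,d\,(B-B_r)\Big].$$

Finally, $d(B-B_r)\le\sum_lP_lB_l$ and $\vartheta(1+\chi/4)=1-\epsilon$. ∎

We now bound the value of the output. Put $p_e^l=1_l-\beta z_e^l$, and for $l\in[k]$ define

$$\ell_{e,l}=\int_0^1\mu_e(\beta)\,\big\langle\nabla_eF(x(\beta)),\ p_e^l-p_e^0\big\rangle\,d\beta.\tag{11}$$

**Theorem 1.** *For every k-set $\mathbf o$, the output of Algorithm 1 satisfies*

$$f(\mathbf o)\le2F(x(0))+\langle\ell,\mathbf o-q\rangle.$$

**Proof.** Lemma 1 and the first equality in (4) are preserved by the averaging in Line 3. The functions $\lambda_e$ and $\mu_e$ do not depend on the pair.

By Lemma 1(a) and (3), $\mu_e|w_e|\le\lambda_e'$, and so $|x_e(\beta)|\le1-\lambda_e(\beta)$. Thus the hybrid $h_e(\beta)=x_e(\beta)+\lambda_e(\beta)1_{\mathbf o(e)}$ lies in the domain of $F$. Define

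$$\Phi(\beta)=(2-\beta)F(x(\beta))+\beta F(h(\beta)).$$

Then $\Phi(1)=f(\mathbf o)$ and $\Phi(0)=2F(x(0))$.

Differentiate, and bound $F(h)-F(x)$ by (2). This shows that $\Phi'$ is at most the sum over $e$ of

$$\lambda y_l+\beta\lambda'a_l-\mu\langle\gamma y+\beta a,w\rangle,\tag{12}$$

where $l=\mathbf o(e)$, $y=\nabla_eF(x)$, $a=\nabla_eF(h)$ and $y_0=a_0=0$. The vector $a$ is admissible, and $a\le y$ by (2).

If $l\ne0$, the coefficient of $a_l$ in (12) is $\beta(\lambda'-\mu w_l)\ge0$. We may therefore raise $a_l$ to $y_l$, which keeps $a$ admissible. By Lemma 1(b) and (4), the expression (12) is then at most

$$\mu\langle y,\ 1_l-\beta z^l-\gamma w\rangle=\mu\Big\langle y,\ (p^l-p^0)-\sum_{t=1}^kq_t(p^t-p^0)\Big\rangle.$$

Summing over $e$ and integrating gives $\Phi(1)-\Phi(0)\le\langle\ell,\mathbf o-q\rangle$. ∎

### 4.2. The main algorithm

The vector $\ell$ does not depend on $\mathbf o$. So either $x(0)$ has half of the optimal value, or $\ell$ points from the guess toward the optimum. We follow these directions by projected gradient ascent. Assume $M>0$, since otherwise $f=0$.

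> **Algorithm 2. Main algorithm.**
>
> 1. Set $J=\lceil25n^2k/\epsilon^4\rceil$, $G=5M\sqrt{nk}/\epsilon$, $\alpha=\sqrt{n/J}/G$ and $q^1=0$.
> 2. **For** $t=1,\dots,J$:
>    - Run Relabel on $q^t$ to get the path $x^t$.
>    - Draw $\beta$ uniformly from $[0,1]$, and draw $R(x^t(\beta))$.
>    - Let $\hat\ell^t$ be the integrand of (11), with the gradient replaced by the gains at this sample.
>    - Let $q^{t+1}$ be the Euclidean projection of $q^t+\alpha\hat\ell^t$ onto $\mathcal P$.
> 3. Draw $t$ uniformly from $[J]$, and draw $\mathbf s=R(x^t(0))$.
> 4. **Return** $\mathbf s$ if it is feasible, and $\mathbf 0$ otherwise.

The paths are integrals of explicit rational functions whose values and derivatives are bounded by $\mathrm{poly}(1/\epsilon)$. We treat them as exact. Inverse-polynomial accuracy suffices, because $F/M$, $\nabla F/M$ and the relative loads have polynomial Lipschitz constants.

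**Theorem 2.** *Let $k\ge2$ and let the costs be $\epsilon$-small. Algorithm 2 runs in polynomial time, makes $O(n^3k^2/\epsilon^4)$ queries, and returns a feasible k-set of expected value at least*

$$\Big(\frac2{4+\chi}-4\epsilon\Big)\mathsf{opt}.$$

**Proof.** Each iteration makes $O(nk)$ queries. All singletons are feasible, so $M\le\mathsf{opt}$.

*The fractional value.* Given the past, $\hat\ell^t$ is an unbiased estimate of the vector $\ell^t$ defined by (11). We have $\|p^l_e-p^0_e\|_1\le3$, and $\mu_e\le3/(2\epsilon)$ by (3). Hence $\|\hat\ell^t\|_2\le G$.

Let $\mathbf o$ be optimal and put $q^*=\vartheta\mathbf o\in\mathcal P$. Projection does not increase the distance to $q^*$, so

$$\|q^{t+1}-q^*\|_2^2\le\|q^t-q^*\|_2^2-2\alpha\langle\hat\ell^t,q^*-q^t\rangle+\alpha^2G^2.$$

Summing over $t$, as in Zinkevich (2003), gives

$$\frac1J\sum_t\langle\hat\ell^t,q^*-q^t\rangle\le G\sqrt{n/J}\le\epsilon M.$$

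Apply Theorem 1 to $\mathbf o$ and to $\mathbf 0$, with weights $\vartheta$ and $1-\vartheta$. This yields $\vartheta\,\mathsf{opt}\le2F(x^t(0))+\langle\ell^t,q^*-q^t\rangle$. Therefore

$$\mathbb Ef(\mathbf s)\ge\frac{\vartheta-\epsilon}2\,\mathsf{opt}\ge\Big(\frac2{4+\chi}-\epsilon\Big)\mathsf{opt}.$$

*The loss in Line 4.* Condition on $x^t(0)$. Let $L_l=c(S_l)/B_l$ and $L=\max_lL_l$. First-fit packing splits $S_l$ into at most $2L_l+1$ parts of cost at most $B_l$. By subadditivity, $f(\mathbf s)\le3L\,\mathsf{opt}$ whenever $L>1$.

Put $\nu=\epsilon^2/(2\ln(k/\epsilon))$. Each $L_l$ is a sum of independent variables in $[0,\nu]$ and has mean at most $1-\epsilon$. Since $\epsilon/\nu\ge1$,

$$\mathbb E\big[L_l\,[L_l>1]\big]\le\mathbb Ee^{\epsilon(L_l-1)/\nu}\le\exp\frac{(e^\epsilon-1)(1-\epsilon)-\epsilon}\nu\le e^{-\epsilon^2/(2\nu)}=\frac\epsilon k.$$

Summing over $l$ shows that Line 4 loses at most $3\epsilon\,\mathsf{opt}$ in expectation. ∎

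For monotone $f$, one can use $w=q/\gamma$ and $z^l=0$ instead. Lemma 1(b) then holds for the vectors $a\ge0$ that occur, and $x\le q$. So with small costs the ratio $1/2-4\epsilon$ holds for all budgets. The loss caused by imbalance is specific to non-monotone objectives.

**Corollary 1.** *Fix $k\ge2$ and $\epsilon$, and let the budgets be equal. In polynomial time one can achieve expected ratio $1/2-4\epsilon$ with unit costs, and $1/3-4\epsilon$ with arbitrary costs.*

**Proof.** Call $e$ large if $c(e)>\nu B_1$. A feasible k-set contains at most $k/\nu$ large elements, so enumeration finds the best solution that uses only large elements. Run Algorithm 2 on the other elements, and return the better result.

With unit costs, one of the two classes is empty. In general, the two restricted optima sum to at least $\mathsf{opt}$. Weighting the two results by $1/3$ and $2/3$ gives the second claim. ∎

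**Corollary 2.** *For every $k\ge2$, a nonnegative normalized k-submodular function can be maximized under a matroid constraint on the support with expected ratio $1/2-\epsilon$ in polynomial time.*

**Proof.** Delete the loops, so that $M\le\mathsf{opt}$. Let $\mathcal P$ consist of the $q\ge0$ for which $(|q_e|)_e$ lies in $1-\epsilon$ times the matroid polytope. Use any fixed pair $(r,r')$ in Relabel. The first half of the proof of Theorem 2 gives a point $x$ with $\mathbb EF(x)\ge(1/2-\epsilon)\mathsf{opt}$. By Lemma 2, $(|x_e|)_e$ lies in the matroid polytope.

For each $e$ with $x_e\neq0$, draw a label from $x_e/|x_e|$. With these labels fixed, $f$ is a submodular set function. Its multilinear extension at $(|x_e|)_e$ has expectation $F(x)$. Randomized pipage rounding (Vondrák, 2013, Appendix A) returns an independent set whose expected value is at least that extension. ∎

## 5. Hardness for Unequal Budgets

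We add two functions on disjoint ground sets. The first has a large weight and ties up equal amounts of both budgets. The second must then be handled with almost no hedging.

**The first function** is from Feige *et al.* (2011). Split a set $V_1$ into halves $C,C'$ of size $m$. For $S\subseteq V_1$, let $s=|S|/m$ and $d=(|S\cap C|-|S\cap C'|)/m$. For $\delta_1\in(0,1)$ define

$$g(S)=s-\frac{s^2}2+\frac{(|d|-\delta_1)_+^2}2.$$

As a function of the two occupied fractions, $g$ is continuously differentiable and piecewise quadratic, with nonpositive second partial derivatives. So it is submodular. It is also nonnegative and invariant under complementation, and $g(C)=g(C')\ge1-\delta_1$.

By symmetry, the gain of $e$ at $S_2$ is minus its gain at $V_1\setminus(S_2\cup\{e\})$, a set that contains $S_1$. Hence $g(S_1)+g(S_2)$ is 2-submodular.

**The second function** is a small version of the instance of Oveis Gharan and Vondrák (2011). On $X=\{a,a_1,a_2,b,b_1,b_2\}$, let

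$$\varphi(S)=9\big[|S\cap\{a,b\}|=1\big]+\big[a\notin S,\ S\cap\{a_1,a_2\}\ne\emptyset\big]+\big[b\notin S,\ S\cap\{b_1,b_2\}\ne\emptyset\big].$$

This function is nonnegative and submodular, and $\varphi(\{b,a_1\})=10$. Let $\Psi$ be its multilinear extension. For $x\in[0,1]^X$, let $\bar x$ be obtained by averaging over $\{a,b\}$ and, separately, over the other four coordinates. These two sets are the orbits of the symmetry group of $\varphi$.

**Lemma 4.** *If $|x|\le2+\tau$ with $\tau\ge0$, then $\Psi(\bar x)\le4.98+\tau$.*

**Proof.** Let $\bar x$ equal $1-t$ on $\{a,b\}$ and $v/2$ elsewhere. Then $v\le t+\tau/2$, and

$$\Psi(\bar x)=18t(1-t)+2t(v-v^2/4).$$

The function $v-v^2/4$ is increasing and 1-Lipschitz on $[0,2]$. Thus $\Psi(\bar x)\le18t-16t^2-t^3/2+\tau$. With $t=1/2+s$, this cubic equals

$$\frac{79}{16}+\frac{13s}8-16s^2-s^2\Big(\frac34+\frac s2\Big)\le\frac{79}{16}+\frac{169}{4096}<4.98.\qquad∎$$

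We use the smoothing lemmas of Vondrák (2013, Lemmas 3.1 and 3.2). Applied to $\varphi$ and its symmetry group, they give $\delta_2>0$ and a function $\hat\Psi:[0,1]^X\to\mathbb R_+$ with the following properties.

- $|\hat\Psi-\Psi|\le0.001$ everywhere.
- $\hat\Psi(x)=\hat\Psi(\bar x)$ whenever $\|x-\bar x\|_2\le\delta_2$.
- The first partial derivatives are absolutely continuous, and all second partial derivatives are nonpositive almost everywhere.
- If a set $V_2$ is split into six blocks of size $m'$ indexed by $X$, then $\hat\Psi$ of the occupied fractions is a submodular function $\hat\varphi$ on $V_2$.

The first derivatives are smallest at the all-ones vector, so they are at least $-K$ for an absolute constant $K\ge1$. All gains of $\hat\varphi$ are therefore at least $-K/m'$.

**Theorem 3.** *There is an absolute constant $c_0>0$ for which the following hold with unit costs.*

*(a) Let $k=2$ and fix a rational $\rho>1$. Any randomized algorithm with expected ratio $1/2-c_0\min\{1,(\rho-1)^2\}$ on all instances with $B_1=\rho B_2$ needs $e^{\Omega(n)}$ queries.*

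*(b) For every fixed $k\ge2$ there is a $\rho$ such that expected ratio $0.499$ on all instances with $B_1=\rho B_2=\dots=\rho B_k$ needs $e^{\Omega(n)}$ queries.*

*The hard instances have all budgets $\Theta(n)$. The implicit constants depend on $k$ and $\rho$.*

**Proof.** (a) Let $A=2/(\rho-1)$, and take large integers $m,m'$ with $m=Am'$. Set $B_2=m$ and $B_1=m+2m'=\rho m$. Put $W=1+500A^2(1+K^2)$ and $\delta_1=1/(2000W)$. On $V=V_1\cup V_2$, define

$$f(S_1,S_2)=W\big(g(S_1\cap V_1)+g(S_2\cap V_1)\big)+\hat\varphi(S_1\cap V_2)+\frac K{m'}|S_2\cap V_2|.$$

This function is nonnegative. It is 2-submodular, because the last term offsets any negative gain of $\hat\varphi$. Lowering $f(\mathbf 0)$ to zero preserves the defining inequality, so we normalize it in this way.

Give label 1 to $C$ and to the blocks of $b$ and $a_1$, and give label 2 to $C'$. This solution is feasible, so

$$\mathsf{opt}\ge2W(1-\delta_1)+9.999=2W+9.998.$$

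Call a 2-set *typical* if both of its parts have $|d|\le\delta_1$ in $V_1$, and the occupied fractions $x$ of $S_1\cap V_2$ satisfy $\|x-\bar x\|_2\le\delta_2$. The value of a typical 2-set depends only on the four sizes $|S_i\cap V_j|$.

Consider a feasible typical 2-set, and write $|S_i\cap V_1|=(1-t_i)m$. The budgets imply $|x|\le2+A|t_1|$ and $|S_2\cap V_2|\le m|t_2|$. By Lemma 4, its value is at most

$$W-\frac W2(t_1^2+t_2^2)+4.981+A|t_1|+KA|t_2|\le W+4.981+\frac{A^2(1+K^2)}{2W}\le W+4.982.$$

Its ratio to $\mathsf{opt}$ is thus at most $1/2-0.017/(2W+10)$.

Now choose the partitions of $V_1$ and $V_2$ uniformly at random. By Hoeffding's inequality for sampling without replacement, any fixed 2-set is typical with probability $1-e^{-\Omega(n)}$.

Fix the algorithm's random bits, and answer all its queries as if they were typical. The resulting queries and output do not depend on the partitions. If there are at most $e^{c'n}$ queries, for a small enough $c'>0$, then with probability $1-o(1)$ all of them and the output are typical. In that event the true execution coincides with this one.

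So on some instance the expected ratio is at most $1/2-0.017/(2W+10)+o(1)$. Since $W=O(1+(\rho-1)^{-2})$, part (a) follows.

(b) Use $V_2$ alone, with

$$f(\mathbf s)=\hat\varphi(S_1)+\frac K{m'}\sum_{l\ge2}|S_l|,$$

normalized as before. This function is k-submodular. Take $B_1=2m'$ and $B_l=m'/\lceil1000kK\rceil$ for $l\ge2$. Then $\mathsf{opt}\ge9.999$, while every feasible typical k-set has value at most $4.982$. The same argument applies. ∎

With equal budgets, the first function alone shows in the same way that $1/2$ is optimal for $k=2$. For general $k$, the unconstrained bound of Iwata *et al.* (2016) applies, since the common budget can be made large enough never to bind. Hence $1/2$ is also optimal as $k\to\infty$.

## 6. Conclusion

For non-monotone kSMIK with small costs, equal budgets are strictly easier than general ones for every $k\ge2$. They allow ratio $1/2-\epsilon$, and with two labels any fixed rational imbalance lowers the best ratio.

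Several questions remain open. With equal budgets and large costs we prove only $1/3-\epsilon$, and only for fixed $k$. For two labels and a budget ratio $\rho$ close to one, the loss below $1/2$ lies between $\Omega((\rho-1)^2)$ and $O(\rho-1)$. We also do not know what equal budgets allow in one or two passes.
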